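# Set-Membership Constrained Particle Filtering: Stability Thresholds and Optimal Error Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—The set-membership constrained particle filter of Farahmand, Roumeliotis, and Giannakis samples from the prior, scaled by a factor $\beta$ outside a set on which the sensors agree. This paper asks what the best choice of that set can achieve over an unbounded horizon with a fixed number $M\ge2$ of particles. The setting is a Gaussian kinematic model of order $r\ge2$ in $d$ dimensions, with Gaussian position measurements, exact sampling and weights, and multinomial re-sampling. It is shown that: i) no rule for choosing the set gives an error tail lighter than $\exp(-Ct^{1/r})$; ii) for $r=2$, a half-space rule attains this order uniformly in time for every $\beta<1$, whereas the original particle bounding box leaves some error moment unbounded for every $M$; and iii) for $r\ge3$, a half-space rule attains it whenever $\beta$ is below an explicit threshold $\beta_M$. Above the threshold the error diverges in probability under every rule, provided that $d=1$ or $r\not\equiv2\pmod 4$. The threshold depends on $M$ alone, and $M\beta_M$ converges to a positive constant.

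**Index Terms**—Particle filter, set-membership, adaptation, stability, track loss, lower bound.

## I. INTRODUCTION

Sensors that run a distributed particle filter (PF) pay for every particle in communication. The network thus limits the number of particles, while tracking may go on indefinitely. The set-membership constrained (SMC) PF of [1] saves particles by concentrating them on a set that the sensors find through min- and max-consensus.

Proposition 1 of [1] gives a per-step variance gain when the likelihood is peaky and does not lie in the tail of the prior. Corollaries 1 and 2 there give convergence as $M\to\infty$, with constants that depend on time. Over a long run, however, the likelihood will sometimes fall in the tail. The question addressed here is how far a better choice of the set can extend these guarantees.

Time-uniform PF bounds are classical under mixing conditions [2]. On non-compact spaces, [3] treats time-average consistency for ergodic signals, while [4] and [5] control the asymptotic variance. The closest work is [6], which proves uniform bounds for stable dynamics and divergence at any fixed sample size for unstable linear dynamics. Its remedy conditions the transitions on the potential, which is not a bounded re-weighting of the prior.

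It is also known that large errors recur infinitely often [7], and that under suitable conditions a sample size logarithmic in the horizon prevents them with high probability [8]. Nudging [9] improves robustness by moving particles toward the likelihood. Defensive mixtures [10], of which the SMC density is an instance, retain a prior component to bound the weights. None of these works optimizes long-run behavior over the SMC densities.

The first contribution is a lower bound on the error tail, together with a matching construction. For Gaussian kinematic models of order $r$ with position measurements, no rule beats $\exp(-Ct^{1/r})$. For $r=2$, the motion model simulated in [1], a half-space achieves this order for every $M\ge2$, every dimension, and every $\beta<1$. The bootstrap PF (B-PF) and the particle bounding box of [1] cannot even keep all error moments bounded.

The second contribution is a threshold $\beta_M$ for orders $r\ge3$. Below it, the optimal tail is again attained. Above it, for $d=1$ or $r\not\equiv2\pmod4$, every rule loses the target, even one that knows the true state. Since $\beta_M$ is of order $1/M$, adding enough particles at fixed $\beta$ makes stable tracking impossible in these models.

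The proofs view the set as a bounded control input, and borrow several ideas:

- Instability of relay feedback for three or more integrators goes back to Fuller [11], and the quadratic form in Section V-C is classical in oscillation theory [12].
- The function in Section IV-B is Korobov's controllability function [13].
- The probabilistic methods are exponential drift [14], transience through fluid limits [15], and Lamperti's power test functions [16].

Section II states the problem, and Section III describes a filter that is far from its target. Section IV constructs the half-space rules. Section V proves the main results, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

A state $x\in\mathbb R^{dr}$ has blocks $x^{[0]},\dots,x^{[r-1]}\in\mathbb R^d$, namely the position and its first $r-1$ derivatives. Let $(Ax)^{[i]}:=x^{[i+1]}$, with last block zero, and let $J$ embed $\mathbb R^d$ as the last block. During $(k-1,k]$ the target obeys $\dot x=Ax+Jw_k$. With $F:=e^A$ and $B:=\int_0^1e^{As}J\,ds$, the model is
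$$x_k=Fx_{k-1}+Bw_k,\qquad y_k^n=x_k^{[0]}+\sigma_n\varepsilon_k^n,\quad n=1,\dots,N. \tag{1}$$
All $w_k$ and $\varepsilon_k^n$ are independent standard Gaussian vectors. The unit sampling period and unit state-noise variance only fix the units.

The choice $r=d=2$ is the motion model of [1]. The distance sensors of [1] are replaced here by position sensors. The benchmark is then the Kalman filter, whose error is Gaussian with bounded covariance.

Let $\varphi$ and $\Phi$ denote the standard Gaussian density and distribution function. Given re-sampled particles $\bar x_{k-1}^{(m)}$, the SMC-PF performs these steps.

**S1)** Choose a set $\mathcal E_k$, and put $h_k:=\beta+(1-\beta)\mathbb 1_{\mathcal E_k}$.

**S2)** Set $x_k^{(m)}=F\bar x_{k-1}^{(m)}+B\zeta_k^{(m)}$. The $\zeta_k^{(m)}$ are drawn independently from the densities $\varphi(\zeta)h_k(F\bar x_{k-1}^{(m)}+B\zeta)/c_k^{(m)}$, where $c_k^{(m)}$ normalizes.

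**S3)** Assign weights proportional to $c_k^{(m)}\prod_np(y_k^n|x_k^{(m)})/h_k(x_k^{(m)})$, and output the weighted mean $\hat x_k$.

**S4)** Draw $\bar x_k^{(1)},\dots,\bar x_k^{(M)}$ independently from the weighted particles.

Let $\mathcal F_k$ contain everything generated up to S4 at time $k$, including the true states. A *rule* is any measurable way of choosing $\mathcal E_k$ from $\mathcal F_{k-1}$, $x_k$, the current measurements, and independent randomness. Under every rule, the densities in S2 lie between $\beta\varphi$ and $\varphi/\beta$. The empty set gives the B-PF.

The following assumptions hold throughout.

**A1.** The parameters $r\ge2$, $d,N\ge1$, $M\ge2$, $\beta\in(0,1]$, and $\sigma_n>0$ are fixed. The initial state and particles are independent draws from one Gaussian law.

**A2.** The sampling in S2 and the weights in S3 are exact.

The goal is to make $\sup_kP(|\hat x_k-x_k|\ge t)$ decay as fast as possible in $t$. Positive constants $c,C$ may change between lines and depend on all fixed parameters, but never on $k$ or $t$.

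## III. DYNAMICS FAR FROM THE TARGET

### A. Collapse Times

Call $k$ a *collapse time* if all draws in S4 select the same index. Let $\kappa_0<\kappa_1<\cdots$ be these times, and let $X_j$ be the common particle minus the true state at $\kappa_j$. Write $E_j$ and $P_j$ for conditioning on $\mathcal F_{\kappa_j}$, and $\Delta$ for the change from $j$ to $j+1$. Define
$$\eta_k:=1+|w_k|+\sum_n|\varepsilon_k^n|+\max_m|\zeta_k^{(m)}|,\qquad S_j:=\sum_{\kappa_j<k\le\kappa_{j+1}}\eta_k .$$
Let $\rho_k$ be the diameter of the particles at time $k$, before re-sampling.

Along the ancestral line of any particle, the error follows
$$\dot X=AX+Jf,\qquad 1+|f|\le\eta_k\ \text{ on }(k-1,k]. \tag{2}$$
The ancestral line through all the $X_j$ will be called the *trunk*.

Let $z_j:=(FX_j)^{[0]}$ be the predicted position error, and let $u_j$ be its direction. The zero vector is assigned an arbitrary fixed direction. Among the $M$ noises drawn at time $\kappa_j+1$, let $\zeta^*$ minimize $u_j\cdot\zeta$. Step $j$ is *ideal* if $\kappa_{j+1}=\kappa_j+1$ and
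$$X_{j+1}=FX_j+Bf,\qquad f=\zeta^*-w_{\kappa_j+1}.$$

**Lemma 1.** *Under every rule:*

*(a) $E_je^{cS_j}\le C$, the sum $\sum_{k\le\kappa_0}\eta_k$ has an exponential moment, and $\sup_kE\rho_k^q<\infty$ for every $q\ge1$;*

*(b) $P_j(\text{step } j\text{ is not ideal})\le C|z_j|^{-3/4}$.*

*Proof:* Whatever the weights, a collapse has probability at least $M^{1-M}$, by Jensen's inequality. The density bound gives $E[e^{\eta_k}|\mathcal F_{k-1}]\le C$. For small $c$, therefore, $E[e^{c\eta_k}\mathbb 1_{\{\text{no collapse at }k\}}|\mathcal F_{k-1}]$ is bounded by a constant below one. Summing a geometric series gives both exponential moments.

The last collapse before $k$ occurs at $k-l$ with probability at most $(1-c)^{l-1}$. In that case $\rho_k\le Cl^{r-1}\sum_{k-l<i\le k}\eta_i$. If there was no collapse, take $l=k$ and add $Ck^{r-1}\rho_0$. The Cauchy–Schwarz inequality completes (a).

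For (b), put $k=\kappa_j+1$ and $\sigma^{-2}:=\sum_n\sigma_n^{-2}$. Up to a term common to all particles, the log-weights are
$$-\frac{|z_j|}{r!\,\sigma^2}\,u_j\cdot\zeta_k^{(m)}+O(\eta_k^2).$$
By the density bound, the two smallest values of $u_j\cdot\zeta_k^{(m)}$ differ by at least $|z_j|^{-3/4}$, and $\eta_k\le|z_j|^{1/10}$, except with probability $C|z_j|^{-3/4}$. For large $|z_j|$, the leading weight then exceeds each other weight by a factor $\exp(c|z_j|^{1/4})$. A union bound over the draws in S4 proves (b). □

Hölder's inequality now gives, for each fixed $q$,
$$E_j\big[S_j^q\,\mathbb 1_{\{\text{not ideal}\}}\big]\le C\min\{1,|z_j|^{-2/3}\}. \tag{3}$$

### B. The Effect of the Set

Let $a>0$ be the mean of the maximum of $M$ independent standard Gaussians. With no set, $E\zeta^*=-au$, so selection pulls the filter toward the target with strength $a$. To see how much a set can change this pull, define
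$$\Psi_\tau(s):=\frac{\beta\Phi(s)+(1-\beta)\Phi(\min\{s,\tau\})}{\beta+(1-\beta)\Phi(\tau)},\qquad b:=\inf_{\tau\in\mathbb R}\int s\,d\big(\Psi_\tau(s)^M\big). \tag{4}$$
The integral tends to $a$ as $\tau\to\pm\infty$. For $\beta<1$ it is smaller than $a$ at every finite $\tau$, so a minimizer $\tau_*$ exists.

Consider $M$ independent draws from the density proportional to $\varphi\cdot(\beta+(1-\beta)\mathbb 1_{\mathcal A})$, and let $\zeta^*$ minimize $u\cdot\zeta$ among them. For unit vectors $u,e$, write $\mu(u,e,\tau):=E\zeta^*$ when $\mathcal A=\{e\cdot\zeta>\tau\}$. This function is continuous, by dominated convergence.

**Lemma 2.** *(a) For every measurable $\mathcal A$, $u\cdot E\zeta^*\le-b$. If $\beta<1$, then $\mu(u,u,-\tau_*)=-bu$.*

*(b) If $\beta<1$, there is $c_0>0$ such that $e\cdot(\mu(u,e,0)+au)\ge c_0$ for all unit $u,e$.*

*Proof:* Put $s:=-u\cdot\zeta$, and let $\mathcal A$ have Gaussian mass $\Phi(\tau)$, allowing $\tau=\pm\infty$. The Gaussian mass of $\mathcal A\cap\{s\le t\}$ is at most $\Phi(\min\{t,\tau\})$. Hence the distribution function of $s$ is at most $\Psi_\tau$, and $E\max s\ge b$. Equality holds for $\mathcal A=\{s<\tau_*\}$, and the transverse mean is then zero.

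For (b), write $e=-u\cos\vartheta+u'\sin\vartheta$, with $u'\perp u$ a unit vector and $0\le\vartheta\le\pi$. The second term is absent if $d=1$. Then
$$e\cdot(\mu+au)=(E\max s-a)\cos\vartheta+E[u'\cdot\zeta^*]\sin\vartheta .$$
If $\cos\vartheta\ne0$, the density of $s$ is $\varphi$ times a nonconstant monotone function, which is nondecreasing exactly when $\cos\vartheta>0$. The first term is then positive.

If $\sin\vartheta>0$, the conditional density of $u'\cdot\zeta$ given $s$ is $\varphi$ times a nonconstant nondecreasing function. Selection depends only on the values of $s$, so the second term is then positive. The sum is thus always positive, and compactness gives $c_0$. □

Any $\beta<1$ can therefore perturb the pull in a chosen direction. Reversing the pull requires $b<0$, which motivates the threshold
$$\beta_M:=\sup\{\beta\in(0,1]:b<0\}.$$

**Lemma 3.** *One has $0<\beta_M<1$, with $b<0$ for $\beta<\beta_M$ and $b>0$ for $\beta>\beta_M$. Moreover, $M\beta_M\to\lambda_*\in(0,\infty)$, where $\lambda_*:=\sup\{\lambda>0:\inf_\tau\psi(\lambda,\tau)<0\}$ and*
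$$\psi(\lambda,\tau):=\tau+\int_\tau^\infty\Big[1-e^{-\lambda(1-\Phi(s))/\Phi(\tau)}\Big]ds .$$

*Proof:* The law $\Psi_\tau$ mixes a Gaussian with a Gaussian conditioned to lie below $\tau$. The weight of the former increases strictly with $\beta$. Since the infimum in (4) is attained, $b$ increases strictly too. Taking $\tau=-1$ gives $b<0$ for small $\beta$, while $b\to a$ as $\beta\to1$.

Next set $\beta=\lambda/M$, and write the integral in (4) as
$$\int_0^\infty(1-\Psi_\tau^M)\,ds-\int_{-\infty}^0\Psi_\tau^M\,ds. \tag{5}$$
By dominated convergence, this tends to $\psi(\lambda,\tau)$ uniformly for bounded $\tau$. For $\tau\ge1$, the bound $\Psi_\tau\le\Phi/\Phi(1)$ makes (5) uniformly positive for large $M$.

For $\tau\le0$, put $\ell:=\lambda/(\beta+(1-\beta)\Phi(\tau))\ge\lambda$. Then $\Psi_\tau\le(\ell/\lambda)\Phi$ and $\Psi_\tau(0)=1-\ell/(2M)$. Hence (5) is at least
$$\int_0^\infty\big(1-e^{-\ell(1-\Phi(s))}\big)ds-(\ell/\lambda)e^{-\ell/4}.$$
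This is positive when $M$ and $-\tau$ are large. It is also positive for all $\tau\le0$ when $\lambda$ is large, so $\lambda_*<\infty$. Taking $\tau=-1$ shows $\lambda_*>0$.

Finally, $\psi$ increases strictly in $\lambda$. For large $M$, it follows that $b<0$ if $\lambda<\lambda_*$, and $b>0$ if $\lambda>\lambda_*$. □

A rough numerical evaluation gives $\lambda_*\approx0.26$. No proof uses this value.

## IV. HALF-SPACE ADAPTATION

Let $\delta_\lambda$ multiply block $i$ by $\lambda^{r-i}$. Each design below supplies a size function $U$ and a vector $\nu$. The function $U$ is continuous and positive away from zero, with $U(\delta_\lambda x)=\lambda U(x)$. The vector $\nu$ is continuous away from zero, with $\nu(\delta_\lambda x)=\nu(x)$. In particular,
$$U(x)\le C(1+|x|),\qquad |x|\le C(1+U(x))^r. \tag{6}$$
Both designs also satisfy $|\dot U|\le C(1+|f|)$ along (2). Consequently, the error $X$ of any particle at a time in $(\kappa_j,\kappa_{j+1}]$ obeys
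$$|U(X)-U(X_j)|\le CS_j. \tag{7}$$

### A. Second-Order Motion with $\beta<1$

Write $x=(p,v)$, take $\theta:=\min\{a/5,c_0/8\}$, and define
$$H:=\tfrac12|v|^2+a|p|,\qquad U^3:=\tfrac23H^{3/2}+\theta\,p\cdot v,\qquad \nu:=\frac v{\sqrt H}+\frac{\theta p}H .$$
Since $\theta|p\cdot v|\le H^{3/2}/3$, $U$ is comparable to $\sqrt H$. The derivative of $U^3$ along (2) is at most $CH(1+|f|)$ in absolute value, as required.

The half-space parameters are $(e,\tau):=(e_0,0)$, where $e_0$ is the direction of $-\nu$.

### B. Any Order with $\beta<\beta_M$

Let $D$ multiply block $i$ by $r-i$. Put $G(s):=e^{-As}JJ^Te^{-A^Ts}$ and $\Gamma:=\int_0^\infty e^{-s}G(s)\,ds\succ0$. Integration by parts gives
$$A\Gamma+\Gamma A^T+\Gamma=JJ^T. \tag{8}$$
Also, $\delta_\lambda\Gamma\delta_\lambda=\lambda\int_0^\infty e^{-s/\lambda}G(s)\,ds$. Differentiating at $\lambda=1$ shows that $D\Gamma+\Gamma D\succ0$.

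For $\theta>0$ and $x\ne0$, the equation
$$\chi^T\Gamma^{-1}\chi=\theta^2,\qquad \chi:=\delta_{1/U}\,x,$$
therefore has a unique solution $U(x)>0$, which is smooth. Set $U(0):=0$ and $\nu:=J^T\Gamma^{-1}\chi$. Implicit differentiation along (2), together with (8), yields
$$\dot U=\frac{\frac12(|\nu|^2-\theta^2)+\nu\cdot f}{\chi^T\Gamma^{-1}D\chi}. \tag{9}$$
The denominator lies between two positive constants, which gives the required bound on $|\dot U|$.

Put $c_1:=\min\{c_0/2,|b|c_0/(2a)\}$, and choose $\theta$ so small that $|\nu|\le2c_1$ everywhere. Let $e_0$ and $u$ be the directions of $-\nu$ and $(Fx)^{[0]}$. Select
$$(e,\tau):=\begin{cases}(e_0,0),&a\,e_0\cdot u\le c_0/2,\\(u,-\tau_*),&\text{otherwise.}\end{cases}$$
Since $b<0$, Lemma 2 gives in both cases
$$\nu\cdot\mu(u,e,\tau)\le-c_1|\nu|. \tag{10}$$

### C. Distributed Implementation

Each sensor can estimate the filter's error from recent measurements, as in Table I. The gate radius $R>0$ is arbitrary.

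**Table I. Half-space rule, run after S4 at time $k$**

| Step | Operation |
|---|---|
| 1 | Find the coordinate-wise midrange $\tilde y_k$ of the $y_k^n$ by min- and max-consensus. |
| 2 | For $k\ge r$, interpolate $\tilde y_{k-r+1},\dots,\tilde y_k$ by a polynomial of degree at most $r-1$. Let $\tilde x_k$ be its state at time $k$. |
| 3 | Let $\bar x_k$ be the mean of the re-sampled particles, and put $\tilde X:=\bar x_k-\tilde x_k$. |
| 4 | If $k<r$ or $\lvert\tilde X\rvert\le R$, choose $\mathcal E_{k+1}$ by any rule, for instance one from [1]. |
| 5 | Otherwise compute $(e,\tau)$ at $\tilde X$, and set $\mathcal E_{k+1}:=\{x:e\cdot(x-\bar x_k)^{[r-1]}>\tau\}$. |

Interpolation is exact in the absence of noise, so
$$|\tilde x_k-x_k|\le C(\eta_{k-r+1}+\dots+\eta_k). \tag{11}$$
At a collapse time, membership in the set of step 5 is precisely the condition $e\cdot\zeta>\tau$.

**Remark 1. (Communication cost)** Table I adds min- or max-consensus on $2d$ scalars per step. The constants $c_k^{(m)}$ of a half-space are explicit in terms of $\Phi$. Inside the gate, the adaptation of [1] can be kept unchanged.

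## V. PERFORMANCE ANALYSIS

### A. A Lower Bound for All Rules

**Proposition 1.** *Under A1–A2, there is a constant $C$ such that, for every rule, every $t\ge1$, and every $k\ge t^{1/r}$,*
$$P\big(|\hat x_k^{[0]}-x_k^{[0]}|\ge t\big)\ge\exp(-Ct^{1/r}).$$

*Proof:* Let $l:=\lceil t^{1/r}\rceil$. Let $g$ be the first position coordinate of $F^l(\bar x_{k-l}^{(1)}-x_{k-l})$, and let $\varsigma\in\{\pm1\}$ be its sign. Define a law $\tilde P$ by shifting the first coordinate of each of $w_{k-l+1},\dots,w_k$ by $-\varsigma K$, leaving all other conditional laws unchanged. Its relative entropy with respect to $P$ is $K^2l/2$.

Under $\tilde P$, the first position coordinate of every particle's error at time $k$ equals $g+\varsigma Kl^r/r!$ plus a remainder. All remainders are bounded by
$$Cl^{r-1}\Big(\rho_{k-l}+\sum_{k-l<i\le k}\tilde\eta_i\Big),$$
where $\tilde\eta_i$ is $\eta_i$ with $w_i$ centered. The density bound in S2 holds for all data. Hence this expression has mean at most $C_1l^r$, with $C_1$ independent of $K$ and of the rule.

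Take $K=r!(2C_1+1)$. With $\tilde P$-probability at least $1/2$, all particles err by at least $l^r$ in the same direction, and so does their weighted mean. By the data-processing inequality, this event has $P$-probability at least $e^{-K^2l}/4$. □

### B. Attaining the Bound

**Proposition 2.** *Under A1–A2, suppose that $r=2$ and $\beta<1$, or that $\beta<\beta_M$. Use Table I with the design of Section IV-A or IV-B, respectively. Then*
$$\sup_kP(|\hat x_k-x_k|\ge t)\le C\exp(-ct^{1/r}),\qquad t\ge0.$$

*Proof:* Write $U_j:=U(X_j)$. Call $j$ *regular* if $\kappa_j\ge r$, $|z_j|\ge U_j^{1/2}$, and $|\tilde X-X_j|\le U_j^{1/4}$ at time $\kappa_j$. Below, $o(1)$ terms are uniform as $U_j\to\infty$.

*Drift at regular indices.* For large $U_j$, step 5 of Table I applies. The values of $\nu$ and $u$ computed from $\tilde X$ differ by $o(1)$ from those computed from $X_j$. By (3) and (7), replacing the actual step by the ideal one changes $E_j\Delta U$ by $o(1)$. The ideal input $f$ has mean $\mu=\mu(u_j,e,\tau)$.

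For the design of Section IV-B, integrate (9) over one time unit. The vector $\chi$ changes by $o(1)$ for bounded $f$, and $|\dot U|\le C(1+|f|)$. Thus (10) gives
$$E_j\Delta U\le\frac{\frac12(|\nu|^2-\theta^2)-c_1|\nu|}{\chi^T\Gamma^{-1}D\chi}+o(1)\le-c .$$

For the design of Section IV-A, the ideal step sends $(p,v)$ to $(p+v+f/2,v+f)$. Since $|p+v|-|p|\le u_j\cdot v$ and $u_j\cdot p=|p|+O(U_j)$, this step satisfies
$$E_j\Delta H\le v\cdot(\mu+au_j)+C,$$
$$E_j\Delta(p\cdot v)=|v|^2-a|p|+p\cdot(\mu+au_j)+O(U_j).$$
Taylor's formula and Lemma 2(b) then give
$$E_j\Delta(U^3)\le H\Big[-c_0|\nu|+\theta\Big(\frac{3|v|^2}{2H}-1\Big)+o(1)\Big].$$
If $|v|^2\le H/2$, the bracket is at most $-\theta/4+o(1)$. Otherwise $|\nu|\ge1/\sqrt2-1/5>1/2$, and the bracket is at most $-c_0/2+2\theta+o(1)\le-c_0/4+o(1)$. Concavity of the cube root again yields $E_j\Delta U\le-c$.

*Irregular indices are few.* Fix $l$, and consider indices $j,\dots,j+l-1$. With probability $1-o(1)$, all their $S_i$ are at most $\log^2U_j$. On this event, (11) makes $\tilde X$ accurate enough after the first $r$ indices.

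On the same event, the $z_i$ differ by at most a power of $\log U_j$ from values of the polynomial $s\mapsto(e^{As}X_j)^{[0]}$. These values are taken at distinct integers in $[1,1+l\log^2U_j]$. If $r$ of the $z_i$ had $|z_i|<U_i^{1/2}$, Lagrange interpolation would give $|X_j|\le U_j^{1/2}(\log U_j)^C$, contradicting (6).

Hence at most $2r$ indices are irregular on this event. The drift at any index is at most $C$, by (7). Choosing $l$ large, and then $U_j$ large, gives
$$E_j[U_{j+l}-U_j]\le-c(l-2r)+2rC+o(1)\le-1 .$$

*From drift to tails.* Put $t_i:=\kappa_{il}$, $Z_i:=U_{il}$, and $\bar S_i:=S_{il}+\dots+S_{il+l-1}$. Both $|Z_{i+1}-Z_i|$ and $t_{i+1}-t_i$ are at most $C\bar S_i$, which has a bounded conditional exponential moment. For small $\gamma>0$, a second-order expansion therefore gives $\varrho<1$ with
$$E\big[e^{\gamma Z_{i+1}+\gamma^2(t_{i+1}-t_i)}\,\big|\,\mathcal F_{t_i}\big]\le\varrho e^{\gamma Z_i}+C .$$

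Fix $k$ and put $\omega_i:=e^{-\gamma^2|k-t_i|}$. Then $\sum_i\omega_i\le C$ and $\omega_{i+1}\le\omega_ie^{\gamma^2(t_{i+1}-t_i)}$. Multiplying the last display by $\omega_i$ and taking partial sums shows that $\sum_iE[\omega_ie^{\gamma Z_i}]\le C$, uniformly in $k$.

If $t_i<k\le t_{i+1}$, every particle error has $U\le Z_i+C\bar S_i$, and $1\le\omega_ie^{\gamma^2\bar S_i}$. Lemma 1(a) covers the event $k\le t_0$. Summing over $i$ yields
$$\sup_kE\exp\Big(\gamma\max_mU(x_k^{(m)}-x_k)\Big)<\infty .$$
The estimate is a convex combination of the particles, so (6) and Markov's inequality finish the proof. □

### C. Divergence Above the Threshold

**Proposition 3.** *Under A1–A2, let $r\ge3$ and $\beta>\beta_M$. Suppose that $d=1$ or $r\not\equiv2\pmod4$. Under every rule, $|X_j|\to\infty$ almost surely, and $|\hat x_k-x_k|\to\infty$ in probability.*

*Proof:* Here $b>0$. Let $m_j:=E_j[X_{j+1}^{[r-1]}-X_j^{[r-1]}]$. Lemma 1, (3), and Lemma 2(a), applied conditionally on the set, give
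$$|m_j|\le C_0,\qquad z_j\cdot m_j\le-b|z_j|+C|z_j|^{1/3}, \tag{12}$$
where one may take $C_0\ge b$. Accordingly, call a path on $[0,\infty)$ a *solution* if, with $p:=x^{[0]}$, it satisfies almost everywhere
$$\dot x=Ax+Jf,\qquad|f|\le C_0,\qquad p\cdot f\le-b|p|. \tag{13}$$

*Step 1: Solutions escape.* The claim is that there is a nonempty compact set $\mathcal K$ with the following property. Every solution starting sufficiently near $\mathcal K$ avoids the origin and meets $\delta_\lambda\mathcal K$ for arbitrarily large $\lambda$.

First let $d=1$, and suppose that $p(0)\ge0$ and $p^{(i)}(0)>0$ for $1\le i<r$. While $p>0$ one has $b\le-f\le C_0$, so $p$ has a first positive zero $T$. Put
$$\alpha_l:=\frac{p^{(l)}(0)T^l}{l!},\qquad d\pi(s):=\frac{-T^rf(Ts)}{(r-1)!}\,ds\quad\text{on }[0,1].$$
By Taylor's formula, $p(T)=0$ means $\sum_{l<r}\alpha_l=\int(1-s)^{r-1}d\pi$. Write $(l)_i$ for the falling factorial. Taylor's formula for $p^{(i)}$, with $1\le i<r$, then becomes
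$$-T^ip^{(i)}(T)=(r-1)_i\int\big[(1-s)^{r-1-i}-(1-s)^{r-1}\big]d\pi+\sum_{l<r}\big[(r-1)_i-(l)_i\big]\alpha_l .$$
The first term lies between $cT^r$ and $CT^r$. The second lies between $0$ and $CT^r$. Hence $x(T)\in\delta_T\mathcal K$, where
$$\mathcal K:=\pm\{x:x^{[0]}=0,\ c\le x^{[i]}\le C\text{ for }1\le i<r\}.$$

For $i=1$, the same identity gives
$$|p'(T)|\ge(r-2)p'(0)+cT^{r-1}\ge p'(0)+c'|p'(T)|.$$
The argument repeats with signs reversed. Successive crossing speeds grow geometrically, so the successive durations $T$ tend to infinity. Finally, a solution starting near $\mathcal K$ either has the assumed sign pattern, up to an overall sign, or acquires it after a short time. This proves the claim for $d=1$.

Next let $r\not\equiv2\pmod4$, with $d$ arbitrary. Define
$$Q(x):=\sum_{0\le i<r/2}(-1)^{i+1}x^{[i]}\cdot x^{[r-1-i]},$$
with the last term halved when $r$ is odd. The derivative telescopes. It equals $-p\cdot f$ for odd $r$, and $-p\cdot f+|x^{[r/2]}|^2$ when $4$ divides $r$. Thus $\dot Q\ge b|p|$, and a solution starting with $Q>0$ avoids the origin.

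Put $\|x\|:=\max_i|x^{[i]}|^{1/(r-i)}$. By compactness, solutions with $\|x(0)\|=1$ satisfy $\int_0^1|p|\ge c$ and $\|x(1)\|\le C$. Now use the scaling $Q(\delta_\lambda x)=\lambda^{r+1}Q(x)$. From any $x$ with $Q(x)>0$, a solution reaches after time $\|x\|$ a state $x'$ with
$$Q(x')\ge(1+c)Q(x),\qquad Q(x')\ge c\|x'\|^{r+1}.$$
Iteration proves the claim with $\mathcal K:=\{\|x\|=1,\ Q(x)\ge c\}$, for small enough $c$.

*Step 2: Escape survives small errors.* Take a bounded open neighborhood $\mathcal O$ of $\mathcal K$ such that Step 1 applies on its closure. Put $\mathcal O^+:=\bigcup_{\lambda\ge2}\delta_\lambda\mathcal O$, which is open.

An *$\epsilon$-solution* is a continuous path on $[0,1/\epsilon]$ with $\dot x^{[i]}=x^{[i+1]}$ for $i<r-1$, such that for some measurable $|f|\le C_0$,
$$\Big|x^{[r-1]}(s)-x^{[r-1]}(0)-\int_0^sf\Big|\le\epsilon,\qquad p\cdot f\le-b|p|+\epsilon .$$
For some $\epsilon>0$, every $\epsilon$-solution starting in $\mathcal O$ spends an interval of length $\epsilon$ in $\mathcal O^+$, and has $|x|\ge\epsilon$ until that interval ends.

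Otherwise, take counterexamples with $\epsilon\to0$. Along a subsequence, the initial states converge, the $f$ converge weak-$*$, and the paths converge locally uniformly. The limit solves (13). By Step 1 it enters the open set $\mathcal O^+$ without meeting the origin, a contradiction.

*Step 3: The trunk is an $\epsilon$-solution.* Fix this $\epsilon$. Start at a collapse time with error in $\delta_T\mathcal O$, reset the clock, and rescale the trunk as $x(s):=\delta_{1/T}X(Ts)$. Over the next $\lceil T/\epsilon\rceil$ collapse intervals, the following hold except with probability $CT^{-1/2}$:

- every $S_j$ is at most $\log^2T$, by Lemma 1(a);
- every step with $|z_j|\ge T^2$ is ideal, by Lemma 1(b);
- the partial sums of $\Delta X^{[r-1]}-m_j$ have norm at most $\epsilon T/2$, by Doob's inequality.

Set $f(s):=m_j$ for $Ts\in[\kappa_j,\kappa_j+1)$, and $f(s):=0$ otherwise. For large $T$, the first and third properties give the integral condition of Step 2.

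By (2), the unscaled position is $O(T^r\log^2T)$. Within interval $j$ it differs from $z_j$ by $O(T^{r-1}\log^4T)$. If $|z_j|\ge T^2$, the interval has length one, and (12) gives $p\cdot f\le-b|p|+o(1)$. If $|z_j|<T^2$, the rescaled position is $o(1)$ because $r\ge3$, and the same inequality holds.

The rescaled trunk is therefore an $\epsilon$-solution. Collapse times are less than $\epsilon T$ apart, so one of them has error in $\delta_{T'}\mathcal O$ with $T'\ge2T$. Until then, $|X|\ge\epsilon T$. Upon iteration, the failure probabilities sum to at most $CT^{-1/2}$. For a fixed large $T$, it follows that $|X_j|\to\infty$ with probability at least $1/2$.

*Step 4: Escape is certain.* The set $\delta_T\mathcal O$ contains a Euclidean ball of radius $cT$, and $(F,B)$ is controllable in $r$ steps. Suppose that $|X_j|\le K$. Require the next $r$ target noises to lie in suitable unit balls, all particle noises to have norm at most one, and a collapse to occur at the last step. This puts the error in $\delta_T\mathcal O$. Its probability is bounded below, since the densities in S2 are at least $\beta\varphi$.

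Thus $P_j(|X_i|\to\infty)\ge c(K)>0$ whenever $|X_j|\le K$. Lévy's zero–one law gives $|X_j|\to\infty$ almost surely. Finally,
$$P(|\hat x_k-x_k|\le K,\ \rho_k\le K)\le M^{M-1}P(k=\kappa_j\text{ and }|X_j|\le2K\text{ for some }j)\to0 .$$
The $\rho_k$ are tight by Lemma 1, so the estimation error diverges in probability. □

**Remark 2.** Fix $\beta$ and a model covered by Proposition 3. By Lemma 3, divergence occurs for all sufficiently large $M$. The convergence as $M\to\infty$ established in [1] therefore cannot be made uniform in time for the state estimate, however the sets are chosen.

### D. Comparison with the Particle Bounding Box

It remains to check that Proposition 2 improves on the original filter for its own motion model. Consider the following condition.

**A3.** At every collapse time, the prior mass of the next set has $E_j$-expectation at most $C|z_j|^{-3/4}$.

The B-PF satisfies A3 trivially. The particle bounding box of [1] makes $LM$ extra re-sampling draws, common to all sensors, and propagates them through the prior. Each sensor re-samples $M$ of these using its local likelihood and encloses them in a box. The boxes are then intersected.

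For this rule, include the extra draws in $\mathcal F_k$, and require them to agree with those of S4 at a collapse. Lemma 1 is unchanged apart from constants. By the proof of Lemma 1(b), all sensors then select one and the same auxiliary particle, except with probability $C|z_j|^{-3/4}$. The resulting box is a point of prior mass zero, so A3 holds.

**Proposition 4.** *Under A1–A3 with $r=2$, there is a finite $q$ such that $K^{-1}\sum_{k\le K}E|\hat x_k-x_k|^q\to\infty$ as $K\to\infty$.*

*Proof:* Write $X_j=(p,v)$ and $z=p+v$. With $H$ as in Section IV-A, put $V:=\sqrt{1+H}$. Then $|\Delta V|\le CS_j$.

The total variation distance between a density in S2 and $\varphi$ is at most $1/\beta$ times the prior mass of the set. By A3 and Lemma 1, the step can thus be coupled to an ideal B-PF step, with failure probability $C|z|^{-3/4}$.

In that ideal step, $\xi:=f+au_j$ has mean zero and covariance at least $I$. Moreover,
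$$\Delta H=v\cdot\xi-a\Lambda+O(1+|f|^2),\qquad \Lambda:=|p|-u_j\cdot p\in[0,2|v|].$$
For the actual step, Hölder's inequality therefore gives
$$E_j\Delta H\ge-C\big(1+\Lambda+V\min\{1,|z|^{-2/3}\}\big). \tag{14}$$

To offset this loss, use $Y:=p\cdot v/(|p|+V)$. This function is globally Lipschitz and is $O(V)$. Its derivative under free motion is $g+O(1)$, where
$$g:=\frac{|p||v_\perp|^2+V|v|^2}{(|p|+V)^2}\ge0$$
and $v_\perp$ is the component of $v$ orthogonal to $p$. The trunk differs from free motion by $O(S_j^2)$. Hence $E_j\Delta Y\ge\bar g-C$, where $\bar g:=\int_0^1g(p+sv,v)\,ds$.

Treating $|v|\ge V$ and $|v|<V$ separately gives $1+\bar g\ge cV^3/(|p|+V)^2$. For $|p|<3V$, this bounds the loss in (14) by $C(1+\bar g)$. For $|p|\ge3V$, the same bound follows from
$$\Lambda\le C|v_\perp|^2/|p|\le C\bar g,\qquad V|z|^{-2/3}\le1+V^3/|z|^2 .$$
Thus, for suitable constants $C_1,C_2$,
$$E_j\Delta(H+C_1Y)\ge\frac{V^3}{(|p|+V)^2}-C_2. \tag{15}$$

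Take $\gamma>4+4C_2$, and set
$$W:=H+C_1Y-\frac\gamma4\,\frac{p\cdot v}{V^2}+C_3,$$
with $C_3$ large enough that $W\ge1$. Then $W/V^2\to1$ as $V\to\infty$, and the increments of $p\cdot v/V^2$ are $O(S_j)$. If $|p|\le V^{5/4}$, (15) and convexity give $E_j\Delta(W^\gamma)\ge1$ for large $V$.

If $|p|>V^{5/4}$, then $\Lambda$ and $\bar g$ are $o(V)$. Both $\Delta H$ and $\Delta W$ then equal $v\cdot\xi+o(V)$ in $L^2$. It follows that
$$E_j(\Delta W)^2\ge|v|^2-o(V^2),\qquad E_j\Delta\Big(\frac{p\cdot v}{V^2}\Big)=\frac{3|v|^2}{2V^2}-1+o(1).$$
Since $\Delta W=O(V)$ in every $L^q$, Taylor's formula yields
$$\frac{E_j\Delta(W^\gamma)}{\gamma W^{\gamma-1}}\ge\frac\gamma4-C_2+\Big(\frac{\gamma-1}2-\frac{3\gamma}8\Big)\frac{|v|^2}{V^2}+o(1)\ge1+o(1).$$

Hence $E_j\Delta(W^\gamma)\ge1$ whenever $W^\gamma$ exceeds some level $\ell$. At or below that level, a large target noise, bounded particle noises, and a collapse bring $W^\gamma$ above $\ell+1$ with probability at least $c$. Thus $(W^\gamma-\ell)_+$ has drift at least $c$ everywhere, and $EW(X_j)^\gamma\ge cj$.

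By Lemma 1, $P(\kappa_j>Cj)\le Ce^{-cj}$, and the moments of $W(X_j)$ grow at most polynomially. With $\Xi_k:=1+\rho_k+|\hat x_k-x_k|$, it follows for large $j$ that
$$cj\le E\max_{k\le Cj}\Xi_k^{2\gamma}\le\Big(\sum_{k\le Cj}E\,\Xi_k^{4\gamma}\Big)^{1/2}.$$
The moments of $\rho_k$ are bounded, so $q=4\gamma$ has the stated property. □

## VI. CONCLUSIONS

For Gaussian kinematic models with position measurements, no choice of sets gives a fixed-size SMC-PF an error tail lighter than $\exp(-Ct^{1/r})$. Half-spaces attain this order at the cost of consensus on $2d$ additional scalars. In second-order motion, every $\beta<1$ suffices, while the B-PF and the particle bounding box leave a moment unbounded. In higher orders, $\beta<\beta_M\sim\lambda_*/M$ suffices, and this threshold is exact when $d=1$ or $r\not\equiv2\pmod4$.

The tail bounds match in the power of $t$, but their constants are not optimized. For $r\ge3$, the critical value $\beta=\beta_M$ is left open, as is the converse for $d\ge2$ and $r=6,10,\dots$. Nonlinear distance or bearing measurements are not covered.
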